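# Shared fluctuations defeat local learning: the one-step capacity of a three-area associative memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kropff and Treves (2007) proposed a Hebbian rule that stores a number of correlated patterns proportional to the number $C$ of connections per neuron, provided that different neurons are statistically independent. We ask how far a better rule could relax this condition. We consider binary neurons divided into three areas, whose activity levels vary from pattern to pattern by a small relative amount $\rho$, at fixed overall sparseness. We allow every *local* rule, in which a weight is an arbitrary function of the activity histories of the two neurons it joins. Each neuron has one freely chosen threshold, and retrieval is tested by a single update from the stored pattern. We prove that the capacity is at most of order

$$\min\Big\{C,\ \rho^{-4}\Big(1+\frac{\ln C}{\ln(1/\rho)}\Big)^2\Big\}.$$

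Well beyond this load, the error rate is essentially no lower than that of a silent network. If a quarter of each neuron's inputs come from its own area, explicit local rules attain the bound within a constant factor when $\rho\le1/\ln C$, and within a factor of order $(\ln\ln C)^2$ in general. In this model, therefore, local learning has linear capacity exactly when the correlation between neurons is $O(C^{-1/2})$, and any fixed correlation reduces the capacity to $(\ln C)^{2+o(1)}$. One non-local number per area and pattern restores linear capacity.

## 1 Introduction

Associative networks with Hebbian plasticity store a number $p$ of random patterns proportional to their connectivity $C$ (Hopfield, 1982; Tsodyks and Feigel'man, 1988). Representations of concepts are correlated, however, and with them the standard rule can fail badly. Kropff and Treves (2007) showed that linear capacity returns if each presynaptic neuron subtracts its own *popularity*, the fraction of memories in which it fires. Their analysis lets patterns be correlated with each other, but it rests, as they stress, on the independence of different neurons. The extension by Kropff (2007) keeps this condition.

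There is a simple reason to doubt it in semantic memory. Some concepts draw more on visual features and others more on functional ones (Farah and McClelland, 1991), so that neurons serving the same modality tend to be recruited together. A fluctuation shared by many neurons is not removed by pooling them (Zohary et al., 1994). One may still hope that a further change in the learning rule would absorb it, just as the popularity term absorbs differences among neurons.

Earlier work does not settle this question. Optimal local rules have been derived for independent inputs, first among additive rules (Dayan and Willshaw, 1991) and later by Bayesian arguments (Knoblauch, 2011). Correlated patterns have been studied with unconstrained weights (Monasson, 1992) and with particular Hebbian rules (Minai, 1997; Löwe, 1998; Stojnic, 2026). Lansner et al. (2026) compare the sensitivity to correlations of seven local rules by simulation. None of these studies bounds the performance of all local rules when neurons are correlated.

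Here we prove such a bound for a minimal model of shared fluctuations, and we construct rules that nearly attain it.

### 1.1 Local learning rules

Let $\xi_i^\mu\in\{0,1\}$ be the activity of neuron $i$ in pattern $\mu$, and call $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ its *history*. A rule is *local* if

$$J_{ij}=K_{ij}(\xi_i,\xi_j). \tag{1}$$

The real functions $K_{ij}$ are arbitrary. They may differ among synapses, use the order of the patterns, and be designed with full knowledge of the distribution of patterns.

This class contains the popularity rule,

$$J_{ij}\propto\sum_\mu\xi_i^\mu(\xi_j^\mu-a_j),\qquad a_j=\frac1p\sum_\mu\xi_j^\mu,$$

and the weights of all the rules compared by Lansner et al. (2026). It excludes rules that consult the postsynaptic field during learning, such as that of Diederich and Opper (1987), although these are sometimes also called local.

### 1.2 The model

The network has $N$ neurons, in three areas of equal size, and $b(i)$ is the area of neuron $i$. Each neuron receives $C\ge3$ connections from other neurons, fixed independently of the patterns. At least $C/4$ of them come from its own area, a condition used only in our construction.

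When pattern $\mu$ is presented, neuron $i$ computes its field and its new state,

$$h_i^\mu=\sum_jJ_{ij}\xi_j^\mu,\qquad \sigma_i^\mu=\mathbf 1[h_i^\mu>U_i],$$

where $j$ runs over its inputs. The threshold $U_i$ may be optimized with knowledge of all patterns and weights, but it is the same for every $\mu$. The error rate is

$$\mathcal E=\frac1{Np}\sum_{i,\mu}\Pr(\sigma_i^\mu\ne\xi_i^\mu).$$

A small error rate is necessary for the patterns to be fixed points with high probability.

### 1.3 Shared fluctuations in the model

Fix the sparseness $0<a\le1/3$, and let $0<\rho\le1/16$. For each pattern, draw $r^\mu$ independently and uniformly from the hexagon

$$\{r\in[-1,1]^3:\ r_1+r_2+r_3=0\}.$$

The *profile* of the pattern is $q_b^\mu=a(1+\rho r_b^\mu)$, for $b=1,2,3$. Given the profiles, all the $\xi_i^\mu$ are independent, and $\xi_i^\mu=1$ with probability $q_{b(i)}^\mu$.

Every neuron has expected popularity $a$, and every pattern has expected sparseness $a$, whatever its profile. Two neurons in the same area have correlation coefficient $5a\rho^2/[18(1-a)]$.

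A silent network has $\mathcal E=a$. Given a tolerance $0<\varepsilon<a$, we define $p_{max}$ as the largest $p$ for which some local rule and thresholds achieve $\mathcal E\le\varepsilon$. Constants may depend on $a$ throughout, but not on $C$, $p$, $N$ or the rule. They do not depend on $\rho$ unless $\rho$ is said to be fixed.

## 2 Results

### 2.1 A non-local signal gives linear capacity

The patterns are easy to store if each synapse is told the current activity level of the presynaptic area, and subtracts it in place of the popularity.

**Proposition 1.** *The weights $J_{ij}=\sum_\mu\xi_i^\mu(\xi_j^\mu-q_{b(j)}^\mu)$, with $U_i=aC/4$, give $\mathcal E\le2\exp(-a^2C/32p)$.*

*Proof.* Split the field into signal and noise:

$$h_i^\nu=\xi_i^\nu\sum_j(1-q_{b(j)}^\nu)\xi_j^\nu+\sum_j\sum_{\mu\ne\nu}\xi_i^\mu\xi_j^\nu(\xi_j^\mu-q_{b(j)}^\mu).$$

Given the profiles and $\xi_i$, the first sum has independent terms and mean at least $aC/2$. Given also pattern $\nu$, the second has fewer than $pC$ independent centred terms, each with range at most 1. An error requires one of the sums to deviate by $aC/8$ in the unfavourable direction. Hoeffding's inequality gives the bound. ∎

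### 2.2 Local rules for fluctuating areas

Define

$$P^-=\min\Big\{C,\ \rho^{-4}\Big(1+\frac{\ln C}{\ln(\rho^{-1}\ln C)}\Big)^2\Big\}.$$

**Theorem 2.** *For every $0<\varepsilon<1$ there is $c>0$ such that, whenever $p\le cP^-$, an explicit local rule with thresholds $U_i=a\sum_jJ_{ij}$ has $\mathcal E\le\varepsilon$.*

The rest of this section is the proof. Fix a neuron with history $x$, and write $q_\mu$ for the activity level of its area in pattern $\mu$. Inputs from other areas get weight zero. An input from the same area, with history $y$, gets a weight $K(y)$.

Let $E_q$ average over $y$ given $x$ and the profiles. Then $h^\nu-U$ is a sum of at least $C/4$ independent terms, each with mean $M_\nu=E_q[K(y)(y_\nu-a)]$. If $M_\nu$ has the sign of $2x_\nu-1$, Chebyshev's inequality bounds the conditional probability of error by

$$\frac{4E_qK^2}{CM_\nu^2}. \tag{2}$$

#### 2.2.1 A covariance rule

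Take $K(y)=\sum_\mu(x_\mu-a)(y_\mu-E[q_\mu|x_\mu])$, and let $\bar K=E_qK$. Then

$$M_\nu=(x_\nu-a)q_\nu(1-q_\nu)+\bar K(q_\nu-a),\qquad E_qK^2\le p+\bar K^2.$$

The first term of $M_\nu$ has the right sign and modulus at least $a^2/2$. Since $E\bar K^2\le p\rho^2$, we have $|\bar K|\le\rho\sqrt{2p/\varepsilon}$ with probability at least $1-\varepsilon/2$. The second term is then at most $\rho^2\sqrt{2p/\varepsilon}$ in modulus. By Eq. 2, $\mathcal E\le\varepsilon$ if $p$ is at most a small constant times $\min\{C,\rho^{-4}\}$.

#### 2.2.2 A polynomial rule

Put $k=\ln C/\ln(\rho^{-1}\ln C)$. For any constant $k_0$, the covariance rule proves the theorem when $k\le k_0$. We may thus assume that $k$ is large, and we set $d=\lfloor k/8\rfloor$.

We would like to favour inputs whose histories resemble $x$, by a factor exponential in the Hamming distance $|x-y|$. The mean of such weights comes from histories too rare to occur among the inputs. We therefore use a Taylor polynomial of the exponential, an idea related to the interpolation method of Barvinok (2016).

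Let $\pi_\mu$ be the probability that $y_\mu\ne x_\mu$, which is $1-q_\mu$ or $q_\mu$. For complex $|t|\le8\rho\le1/2$, define

$$G(t,y)=(1-t)^{|x-y|}\exp\Big(-\sum_\mu E[\ln(1-t\pi_\mu)\,|\,x_\mu]\Big).$$

The weight $K(y)$ is the Taylor polynomial of degree $d$ of $G(\cdot,y)$ about $0$, evaluated at $t=4\rho$. It depends only on the distance between the two histories and on the postsynaptic popularity.

*The mean weight.* The function $\Phi(t)=E_qG(t,y)$ satisfies

$$\ln\Phi(t)=-\sum_{l\ge1}\frac{t^l}{l}\sum_\mu\big(\pi_\mu^l-E[\pi_\mu^l|x_\mu]\big).$$

The inner sum is centred, with standard deviation at most $l\rho\sqrt p$. Hence $E\sup_{|t|\le8\rho}|\ln\Phi|\le16\rho^2\sqrt p$. With probability at least $1-\varepsilon/2$, this supremum is at most $B=32\rho^2\sqrt p/\varepsilon$, and we work on that event. For small enough $c$ we have $B\le d/10$, and hence also $4\rho\sqrt p\le d/\rho$.

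*The signal.* Direct calculation gives $E_q[G(t,y)(y_\nu-a)]=\Phi(t)g_\nu(t)$, where

$$g_\nu(t)=\frac{q_\nu-a+ta(1-q_\nu)}{1-t(1-q_\nu)}\ \text{ if }x_\nu=1,\qquad g_\nu(t)=\frac{q_\nu-a-t(1-a)q_\nu}{1-tq_\nu}\ \text{ if }x_\nu=0.$$

Thus $(2x_\nu-1)g_\nu(4\rho)\ge a\rho$, while $|g_\nu|\le19a\rho$ on the whole disc. Cauchy's estimate for the Taylor remainder yields, for large $k_0$,

$$(2x_\nu-1)M_\nu\ge a\rho\,(e^{-B}-19e^B2^{-d})\ge\tfrac12a\rho e^{-B}.$$

*The noise.* We have

$$E_q|G(t,y)|^2=|\Phi(t)|^2\prod_\mu\Big(1+\frac{|t|^2\pi_\mu(1-\pi_\mu)}{|1-t\pi_\mu|^2}\Big)\le e^{2B+p|t|^2}.$$

Cauchy's formula on the circle $|t|=\min\{4\rho,p^{-1/2}\}$ now gives

$$E_qK^2\le(d+1)^2e^{2B+1}(d/\rho)^{2d}.$$

Since $2d\le\ln C$ and $2d+2\le k/2$, the quantity in Eq. 2 is at most

$$\frac{16e}{a^2C}\Big(\frac{2d}{\rho}\Big)^{2d+2}\le\frac{16e}{a^2\sqrt C}.$$

This is below $\varepsilon/2$ for large $k_0$, because $C\ge e^{k_0}$. ∎

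### 2.3 No local rule does much better

Our main result is a converse. Define

$$P^+=\min\Big\{C,\ \rho^{-4}\Big(1+\frac{\ln C}{\ln(1/\rho)}\Big)^2\Big\}.$$

**Theorem 3.** *For every $\delta>0$ there is $A_\delta$ such that, if $p\ge A_\delta P^+$, then for every local rule and every neuron $i$,*

$$E\sup_U\Big|\frac1p\sum_\mu\big(\xi_i^\mu-q_{b(i)}^\mu\big)\mathbf 1[h_i^\mu>U]\Big|\le\delta. \tag{3}$$

*In particular, $\mathcal E\ge a-2\delta$ for every choice of thresholds.*

Eq. 3 says that the output is nearly uncorrelated with what distinguishes a memory from others with the same profile. The bound on $\mathcal E$ follows from it, because $q\le1/2$ and

$$\mathbf 1[\sigma\ne\xi]=\xi+(1-2q)\sigma-2(\xi-q)\sigma.$$

The proof is in *Methods*, and its idea is as follows. Let $F_b$ be the expected total weight that a neuron receives from area $b$, given its own history and all the profiles. Its mean field in pattern $\mu$ is

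$$\sum_bq_b^\mu F_b+\sum_bq_b^\mu(1-q_b^\mu)\frac{\partial F_b}{\partial q_b^\mu}.$$

The second sum is the signal. The first varies among patterns by about $\rho\max|F_b-F_{b'}|$, so retrieval requires the three totals to be finely balanced. No synapse knows the profiles, and so the balance has to hold for most sets of profiles at once.

We show that these two demands conflict. With $C$ inputs, $F_b$ behaves like a polynomial of degree about $D=\ln C/\ln(1/\rho)$. Its typical partial derivative is then at most about $D/(\rho\sqrt p)$ times its distance from any prescribed value. The signal is lost once $\rho^2\sqrt p\gg D$.

The main difficulty is that weights may have any dynamic range, so that their means need not describe the actual field. They must be clipped, at a level that itself depends on the profiles.

### 2.4 The storage capacity

**Corollary 4.** *For each tolerance $0<\varepsilon<a$ there are constants $c,A>0$ with $cP^-\le p_{max}\le AP^+$. Consequently, as $C\to\infty$:*

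1. *If $\rho$ is fixed, $p_{max}$ lies between constant multiples of $(\ln C/\ln\ln C)^2$ and $(\ln C)^2$.*
2. *If $\rho\le1/\ln C$, then $p_{max}$ is of exact order $P^+$.*
3. *$p_{max}$ is of order $C$ if and only if $\rho=O(C^{-1/4})$, that is, if and only if the correlation between neurons is $O(C^{-1/2})$.*

*Proof.* The two bounds are Theorems 2 and 3. Rounding does no harm, since thresholds alone store one pattern. Statement 1 is immediate. Statement 2 follows from

$$P^+/P^-\le\big(1+\ln\ln C/\ln(1/\rho)\big)^2.$$

If $\rho=O(C^{-1/4})$, then $P^-$ is of order $C$. Conversely, suppose that $P^+$ is of order $C$. Then $\rho^{-4}$ is at least of order $C/\ln^2C$. Hence $\ln C/\ln(1/\rho)$ is bounded, and $\rho^{-4}$ is at least of order $C$. ∎

## 3 Discussion

Kropff and Treves found that differences in popularity can be corrected at the synapse. Our results show that fluctuations shared by an area cannot be corrected there, so their independence condition cannot simply be dropped by improving the rule. At any fixed $\rho$, the connectivity that local learning needs for $p$ memories is $\exp(p^{1/2+o(1)})$. When $\rho$ decreases as a power of $C$, a covariance rule is already optimal up to a constant factor.

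The contrast with Proposition 1 identifies what is missing. A neuron's popularity can be read from its own history, while the activity of its area in a given pattern cannot. This suggests a role for mechanisms that act on groups of synapses or of neurons, such as heterosynaptic plasticity or the regulation of activity within each area.

The scope of the results should be kept in mind. They concern one update from a perfect cue. Theorem 3 prevents the patterns from being fixed points, or from being approximately preserved by a parallel update. It does not exclude other fixed points near the patterns, in which a few neurons might act as hidden units. Nor does it cover thresholds that change with the cue, as in winner-take-all retrieval. Theorem 2, in turn, gives no basins of attraction, and its polynomial rule relies on cancellations that we do not propose as biologically plausible. The constants have not been optimized, and their dependence on $a$ has not been tracked.

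Two questions remain open. One is the factor $(\ln\ln C)^2$ at fixed $\rho$. The other is whether some other distribution of patterns, still easy for non-local rules, limits all local rules to a capacity of order $\ln C$.

## 4 Methods

This section proves Theorem 3. The letter $A$ denotes a constant that may change between occurrences. We write $X=O_P(s)$ if $\Pr(|X|>\lambda s)\to0$ as $\lambda\to\infty$, uniformly in the rule and in $C,p,\rho$. We write $X=o_P(s)$ if $X/s\to0$ in probability.

### 4.1 Standard tools

Besides textbook inequalities, we use three published results.

**Uniform convergence** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Let $(e_\mu,z_\mu)\in[-1,1]\times\mathbb R^k$ be independent and identically distributed. With $\mathcal H$ ranging over half-spaces,

$$E\sup_{\mathcal H}\Big|\frac1p\sum_\mu e_\mu\mathbf 1[z_\mu\in\mathcal H]-E\,e_1\mathbf 1[z_1\in\mathcal H]\Big|\le A\sqrt{k/p}. \tag{4}$$

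**Anticoncentration** (Esseen, 1968). Let $X_j$ be independent, with independent copies $X_j^*$. The probability that $\sum X_j$ lies in a given interval of length $\lambda$ is at most

$$A\lambda\Big(\sum_jE\min\{(X_j-X_j^*)^2,\lambda^2\}\Big)^{-1/2}. \tag{5}$$

**Landau's lemma** (Titchmarsh, 1986, Section 3.9). Let $f$ be analytic on $|\zeta|\le1$, with $f(0)\ne0$ and $|f|\le e^B|f(0)|$, where $B\ge1$. Let $z_k$ be its zeros in $|\zeta|\le1/2$. Then $|f'/f-\sum_k(\zeta-z_k)^{-1}|\le AB$ on $|\zeta|\le1/4$.

We also need the following form of Chang's inequality. The argument is that of Impagliazzo et al. (2014). Here $P_q$ is the law on $\{0,1\}^p$ of independent bits with means $q_\mu\in[a(1-\rho),a(1+\rho)]$, and $\partial_\mu=\partial/\partial q_\mu$.

**Lemma 5.** *Let $0\le f\le1$ and $Q=fP_q/E_qf$. For disjoint sets of coordinates $T_1,T_2,\dots$, the marginals satisfy*

$$\sum_k\|Q^{T_k}-P_q^{T_k}\|_{TV}^2\le\tfrac12\ln(1/E_qf).$$

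*Moreover, if $0\le f_j\le1$ and $m(q)=\sum_{j=1}^CE_qf_j$, then*

$$\|\nabla m\|_2\le A\,m\sqrt{\ln(C/m)}. \tag{6}$$

*Proof.* The relative entropy of $Q$ with respect to $P_q$ is at most $\ln(1/E_qf)$. Since $P_q$ is a product law, it is at least the sum of the relative entropies of the marginals. Pinsker's inequality gives the first claim. For the second, take $f=\sum f_j/C$ and single coordinates, and use

$$\operatorname{Cov}_q(f,y_\mu)=q_\mu(1-q_\mu)\,\partial_\mu E_qf. \tag{7}$$

∎

### 4.2 Reductions and notation

Suppose that Theorem 3 is false. Then there is a sequence of networks and neurons with $p/P^+\to\infty$, along which the left side of Eq. 3 stays bounded away from zero.

The variable $e_\mu=\xi_i^\mu-q_{b(i)}^\mu$ has mean zero given the profile and the activities of the inputs. By Eq. 4, the left side of Eq. 3 is therefore at most $A\sqrt{C/p}$. It follows that $p=O(C)$, and that $P^+$ is eventually the second expression in its definition.

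Add fictitious inputs of weight zero until each area supplies exactly $\max\{C,p\}$ inputs, and call this number $C$ from now on. This changes $\ln C$ by $O(1)$. Put

$$\Lambda=\ln C,\qquad H=\ln(1/\rho),\qquad D=\Lambda/H.$$

Since $\rho^4p\to\infty$ and $\rho^2H\le1$, we eventually have

$$p\le C,\qquad1\le D=o(\rho^2\sqrt p),\qquad\rho^2\Lambda\le D,\qquad\Lambda=o(\sqrt p). \tag{8}$$

We will derive a contradiction by showing that the left side of Eq. 3 tends to zero.

Write $x=\xi_i$ and $K_j(y)=K_{ij}(x,y)$. The fields take finitely many values. A small enough perturbation of the $K_j$ preserves all strict inequalities between them, and so cannot decrease the supremum in Eq. 3. We may thus assume that, for each $x$, the numbers $|K_j(y)|$ are nonzero and distinct.

Consider the $C$ inputs from one area, with activity levels $q=(q_1,\dots,q_p)$. Let $[k]_\tau$ denote $k$ clipped to $[-\tau,\tau]$, and define

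$$n^\pm(u,q)=\sum_jP_q(\pm K_j>u),\qquad n=n^++n^-,$$

$$F_\tau(q)=\sum_jE_q[K_j]_\tau=\int_0^\tau\big(n^+(u,q)-n^-(u,q)\big)\,du. \tag{9}$$

These are multilinear polynomials in $q$. Derivatives are always taken with $u$ and $\tau$ held fixed.

For a constant $L\ge2$, let $\tau_L(q)$ be the least $u$ with $n(u,q)\le L$. Since $C\to\infty$ and the jumps of $n$ are smaller than 1,

$$\tau_L(q)>0,\qquad L-1<n(\tau_L(q),q)\le L. \tag{10}$$

### 4.3 The local growth of analytic functions

The next lemma combines classical estimates, and we include its proof for completeness.

**Lemma 6.** *Let $f$ be analytic on $|\zeta|\le R$, with $f(0)\ne0$ and $|f|\le e^B|f(0)|$, where $B\ge1$. Let $t$ be uniform on $[0,R/8]$, and let $0<s\le R/8$. Then, uniformly in $f$,*

$$\frac{|f'(t)|}{|f(t)|}=O_P(B/R),\qquad\sup_{|\zeta-t|\le s}\ln\frac{|f(\zeta)|}{|f(t)|}=O_P(Bs/R).$$

*Proof.* Rescale to $R=1$. By Jensen's formula, $f$ has $d\le B/\ln2$ zeros $z_k=x_k+\mathrm iy_k$ in $|\zeta|\le1/2$. By Landau's lemma, it suffices to prove both claims for $\Pi(\zeta)=\prod_k(\zeta-z_k)$.

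The first claim is the weak-type inequality (cf. Loomis, 1946)

$$\big|\{t\in\mathbb R:\ |\textstyle\sum_k(t-z_k)^{-1}|>\lambda\}\big|\le4\pi d/\lambda. \tag{11}$$

To check it, suppose first that all $y_k<0$. The function $g=\mathrm i\sum_k(\zeta-z_k)^{-1}$ then has positive real part on the closed upper half-plane. Thus $\operatorname{Re}[g/(g+\lambda)]$ is nonnegative there, and is at least $1/2$ where $|g|\ge\lambda$. By contour integration, its integral over $\mathbb R$ is $\pi d/\lambda$. This gives the bound $2\pi d/\lambda$. Splitting the zeros between the two half-planes gives Eq. 11, and real zeros follow by a limit.

For the second claim, put $V(u)=\sum_k\ln|u-x_k+\mathrm i(|y_k|+s)|$ for real $u$. If $|\zeta-t|\le s$, then $\ln|\Pi(\zeta)|\le V(\operatorname{Re}\zeta)$. Therefore

$$\ln\frac{|\Pi(\zeta)|}{|\Pi(t)|}\le\big(V(t)-\ln|\Pi(t)|\big)+s|V'(t)|+s\int_{t-s}^{t+s}|V''|.$$

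The first term is nonnegative and has integral $\pi sd$ over $\mathbb R$. The third has integral at most $2\pi sd$, because $|V''(u)|\le\sum_k((u-x_k)^2+s^2)^{-1}$. The second is $O_P(sd)$ by Eq. 11, applied to the shifted zeros. ∎

### 4.4 The total weight from an area varies slowly

We move the activity levels along circles, so that their joint law is preserved. This device is adapted from the rotation argument of Kane (2009) for polynomials of Gaussian variables. Let

$$q_\mu(\zeta)=\bar q_\mu+w_\mu\cos(\phi_\mu+\zeta).$$

The angles $\phi_\mu$ are independent and uniform. The numbers $\bar q_\mu$ and $w_\mu>0$ are fixed, with $\bar q_\mu\pm w_\mu\in[a(1-\rho),a(1+\rho)]$. A dot denotes differentiation in $\zeta$, and we write $q=q(0)$ and $v=\dot q(0)$.

The motion is stationary for real $\zeta$. Given $q$, the moduli $|v_\mu|\le\rho$ are determined, and the signs of the $v_\mu$ are independent and uniform.

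**Proposition 7.** *Fix $L\ge2$, and assume $p\le C$ and $D\ge1$. Uniformly in the $K_j$, in $\bar q$ and $w$, and in the real constant $\gamma$,*

$$\Big(\sum_\mu v_\mu^2\,\big(\partial_\mu F_\tau(q)\big)^2\Big)^{1/2}=O_P(D)\,\big(|F_\tau(q)-\gamma|+\tau\big)\qquad\text{at }\tau=\tau_L(q).$$

*Proof.* For any $m$ as in Lemma 5, Eq. 6 and the random signs give

$$E[\dot m^2\,|\,q]\le A\rho^2m^2\ln(C/m). \tag{12}$$

Here the $f_j$ may be chosen according to $q$, provided that they are held fixed in the differentiation.

*Step 1: the number of large weights changes slowly.* Let $\Gamma(\phi)$ be the supremum of $|\dot n^+(u,q)|+|\dot n^-(u,q)|$ over all $u$ with $n(u,q)\le3L$. We claim that

$$E\Gamma=O(\sqrt D). \tag{13}$$

Fix $q$ and a sign. List the pairs $(j,y)$ by decreasing $\pm K_j(y)$, and give each the mass $P_q(y)$. Let $Z(m)$ be the time derivative of the mass of the initial segment that has mass $m$, its last pair being counted fractionally. The process $Z$ is continuous, $Z(0)=0$, and its increments obey Eq. 12.

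Divide $[0,3L]$ into $2^k$ equal intervals. The largest increment over these intervals is at most the square root of the sum of their squares. Summing over $k$ gives

$$E\sup_{m\le3L}|Z(m)|\le\sum_{k\ge0}A\rho L\,2^{-k/2}\sqrt{\Lambda+k}=O(\rho\sqrt\Lambda).$$

This proves Eq. 13.

*Step 2: a fixed clipping level.* Fix $0<\beta\le1/8$. From here on, $O_P$ bounds may depend on $\beta$. Choose a deterministic $\tau_0>0$ with

$$\Pr(\tau_{2L}(q)<\tau_0)\le\beta\le\Pr(\tau_{2L}(q)\le\tau_0).$$

The function $g(\phi)=\ln\max\{1,n(\tau_0,q)/2L\}$ vanishes with probability at least $\beta$. By Eq. 6, it is Lipschitz with constant $O(\sqrt D)$. The Poincaré inequality on the torus gives

$$\beta(Eg)^2\le\operatorname{Var}g\le E\|\nabla g\|^2=O(D).$$

Also $E|\dot g|=O(\sqrt D)$ by Eq. 12, and $E\sup_tg(\phi+t)\le Eg+2\pi E|\dot g|$. Hence

$$\sup_{u\ge\tau_0}\ \sup_{t\in\mathbb R}\ n^\pm(u,q(t))\le e^{O_P(\sqrt D)}. \tag{14}$$

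*Step 3: complex times.* For $|\operatorname{Im}\zeta|\le H$, the variables $q_\mu(\zeta)-\bar q_\mu$ are independent and centred, and

$$E|q_\mu(\zeta)-\bar q_\mu|^2\le\tfrac12w_\mu^2\cosh2H\le a^2/2\le\bar q_\mu(1-\bar q_\mu).$$

Expand any function $k(y)$ in the orthonormal product basis of $P_{\bar q}$. The last inequality shows, term by term, that

$$E|E_{q(\zeta)}k|^2\le E_{\bar q}k^2.$$

Every initial segment of the list in Step 1 is a union of dyadic blocks, with at most one block from each of $O(p+\Lambda)$ generations. To each block associate $k(y)=\#\{j:(j,y)\text{ is in the block}\}$. Within a generation these functions sum to at most $C$, so their squares sum to at most $C^2$. By the Cauchy–Schwarz inequality, as in the Rademacher–Menshov argument,

$$E\sup_u|n^\pm(u,q(\zeta))|^2\le A(p+\Lambda)^2C^2\le AC^4.$$

The submean inequality on discs of radius $H/2$, together with periodicity in $\zeta$, now gives

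$$\sup_u\ \sup_{|\operatorname{Im}\zeta|\le H/2}|n^\pm(u,q(\zeta))|\le e^{O_P(\Lambda)}. \tag{15}$$

Put $s=\beta/\sqrt D$, and note that $s\Lambda/H\le\sqrt D$. The three-lines theorem, applied between Eqs. 14 and 15, yields

$$\sup_{u\ge\tau_0}\ \sup_{|\operatorname{Im}\zeta|\le s}|n^\pm(u,q(\zeta))|\le e^{O_P(\sqrt D)}. \tag{16}$$

*Step 4: growth on a small disc.* Define $f_\tau(\zeta)=F_\tau(q(\zeta))-\gamma+\mathrm i\tau$. On the real axis $|f_\tau|\ge\tau$. By Eqs. 9 and 15,

$$\sup_{|\zeta|\le H/2}|f_{\tau_0}(\zeta)|\le e^{O_P(\Lambda)}|f_{\tau_0}(0)|.$$

Apply the second claim of Lemma 6 with $R=H/2$, which is allowed since $s\le H/16$. Because $\tau_0$ and $\gamma$ are deterministic, stationarity transfers the conclusion from the random time to time zero:

$$\sup_{|\zeta|\le s}|f_{\tau_0}(\zeta)|\le e^{O_P(\sqrt D)}|f_{\tau_0}(0)|.$$

Let $\tau_1=\tau_{2L}(q(0))$, and discard the event $\tau_1<\tau_0$, whose probability is at most $\beta$. By Eqs. 9 and 16, $|f_{\tau_1}-f_{\tau_0}|\le\tau_1e^{O_P(\sqrt D)}$ on $|\zeta|\le s$. Since $|f_{\tau_1}(0)|\ge\tau_1$, we conclude that

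$$\sup_{|\zeta|\le s}|f_{\tau_1}(\zeta)|\le e^{O_P(\sqrt D)}|f_{\tau_1}(0)|.$$

Now apply the first claim of Lemma 6 with $R=s$. For an independent time $t$, uniform on $[0,s/8]$,

$$|\dot f_{\tau_1}(t)|=O_P(D)\,|f_{\tau_1}(t)|. \tag{17}$$

*Step 5: updating the clipping level.* By Eq. 13, $\int_0^s\Gamma(\phi+t')\,dt'\le1$ except with probability $O(\beta)$. On that event $n(\tau_1,q(t'))$, which starts in $(2L-1,2L]$, remains in $(L,3L)$ for $0\le t'\le s$. Consequently $\tau_2=\tau_L(q(t))$ exceeds $\tau_1$, and Eq. 9 gives

$$|f_{\tau_2}(t)-f_{\tau_1}(t)|\le(3L+1)\tau_2,\qquad|\dot f_{\tau_2}(t)-\dot f_{\tau_1}(t)|\le\Gamma(\phi+t)\,\tau_2.$$

Eq. 17 therefore holds with $\tau_2$ in place of $\tau_1$, outside events of total probability $O(\beta)$. The resulting statement involves only the angles $\phi+t$, which are uniform. Since $\beta$ is arbitrary,

$$\Big|\sum_\mu v_\mu\partial_\mu F_\tau(q)\Big|=O_P(D)\,\big(|F_\tau(q)-\gamma|+\tau\big)\qquad\text{at }\tau=\tau_L(q).$$

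Given $q$, the sum has fixed coefficients and independent random signs. By the Paley–Zygmund inequality, its modulus is at least half its standard deviation with probability at least $3/16$. The proposition follows. ∎

### 4.5 The signal is small

We return to the three areas. Let $\tau_b$ be the level $\tau_L$ of area $b$, and let $F_b$ be its clipped total at that level. Write $F=(F_1,F_2,F_3)$ and

$$\Omega=\max_{b,b'}|F_b-F_{b'}|,\qquad\Delta_\mu=\sum_bq_b^\mu(1-q_b^\mu)\,\partial_\mu F_b.$$

**Lemma 8.** *For a uniformly chosen pattern $\mu$, $|\Delta_\mu|=o_P(\rho)\,(\Omega+\max_b\tau_b)$.*

*Proof.* Take $b'\ne b$, and condition on $x$ and on all the $q_{b'}^\mu$. This fixes $\gamma=F_{b'}$. The $q_b^\mu$ remain independent, each ranging over a chord of the hexagon. The density of $q_b^\mu$ is proportional to $q_{b(i)}^\mu$ or to $1-q_{b(i)}^\mu$, and so is monotone along the chord. It is thus a mixture of uniform laws on intervals $[\bar q_\mu-\ell_\mu,\bar q_\mu+\ell_\mu]$ that share an endpoint with the chord.

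A coordinate of a uniform point on the sphere is uniformly distributed. We can therefore write

$$q_b^\mu=\bar q_\mu+\ell_\mu\sqrt{1-u_\mu^2}\,\cos\phi_\mu,$$

with $u_\mu$ uniform on $[-1,1]$ and $\phi_\mu$ an independent uniform angle. Conditionally on all the $\bar q_\mu$, $\ell_\mu$ and $u_\mu$, Proposition 7 applies.

The length $2\ell_\mu$ is at least the distance from $q_b^\mu$ to the nearer end of its chord. Unconditionally, that distance is $a\rho$ times a positive random variable with a fixed law. Hence $\rho/|v_\mu|=O_P(1)$. Markov's inequality over $\mu$ gives

$$|\partial_\mu F_b|=O_P\Big(\frac D{\rho\sqrt p}\Big)\big(|F_b-F_{b'}|+\tau_b\big),$$

and Eq. 8 completes the proof. ∎

### 4.6 From mean fields to actual fields

Fix $0<\epsilon<1$ and $L=1+\epsilon^{-2}$, and then fix $0<\eta<1$. Divide the hexagon into $O(\eta^{-2})$ cells of positive area and diameter at most $\eta$. For one cell, let $I$ be the set of patterns with $r^\mu$ in it, and let $q^0$ be the profile of one of its points. The ratio $|I|/p$ converges in probability to a positive constant.

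Condition on $x$ and on all the profiles. Let $\hat K_j=[K_j]_{\tau_{b(j)}}$ and $\Sigma^2=\sum_jE\hat K_j^2$, where $j$ now runs over all three areas. Multiplying all weights by a positive number does not affect the supremum in Eq. 3, so we normalize

$$\max\{\Sigma,\ \eta\rho\Omega\}=1. \tag{18}$$

By Eq. 10, $\Sigma^2\ge(L-1)\tau_b^2$, and thus $\tau_b\le\epsilon$. By Lemma 8, $\Delta_\mu=o_P(1)$ for a uniformly chosen $\mu\in I$.

Let $T=(\mu_1,\mu_2,\mu_3)$ be a uniform triple of distinct patterns in $I$, and let $h^T$ be the vector of their fields. We compare it with the fields of three patterns that were never learned. Let $z_j\in\{0,1\}^3$ consist of fresh independent bits with mean $q_{b(j)}^0$, and put

$$W=\sum_jK_j(\xi_j)z_j,\qquad\tilde h_l=W_l+F\cdot q^{\mu_l}\quad(l=1,2,3).$$

Note that $W$ is independent of $T$.

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. We need two test functions,

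$$\varphi_1(h)=\chi\Big(\frac{h_1-h_3}\epsilon\Big)\chi\Big(\frac{h_2-h_3}\epsilon\Big),\qquad\varphi_2(h)=\chi\Big(2+\frac{h_1-h_2}\epsilon\Big)\chi\Big(2-\frac{h_1-h_2}\epsilon\Big).$$

Their derivatives up to third order are bounded by a constant $A_\epsilon$. Their total variation along any line is at most 2.

**Lemma 9.** *For $\varphi=\varphi_1$ and $\varphi=\varphi_2$,*

$$E_T\big|E\varphi(h^T)-E\varphi(\tilde h)\big|\le A_\epsilon\eta+o_P(1).$$

*Proof.* We use Lindeberg's replacement method. Put

$$X_j=K_j\xi_j^T,\qquad X_j'=K_jz_j,\qquad d_j=E[\hat K_j(\xi_j^T-z_j)].$$

By Eq. 7, component $l$ of $\sum_jd_j$ is $\Delta_{\mu_l}+F\cdot(q^{\mu_l}-q^0)$. The function $\varphi$ is bounded, Lipschitz, and unchanged by a common shift of its arguments. It therefore suffices to compare $h^T=\sum X_j$ with $\sum(X_j'+d_j)$.

Bessel's inequality gives $\sum_\mu\operatorname{Cov}(\hat K_j,\xi_j^\mu)^2\le E\hat K_j^2$. Since $\Sigma\le1$,

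$$E_T\sum_j|d_j|^2\le A(|I|^{-1}+\eta^2). \tag{19}$$

For input $j$, let $\tau=\tau_{b(j)}$, $\omega(k)=[k]_\tau^2+\mathbf 1[|k|>\tau]$ and $\omega_j=E\omega(K_j)$. Then $\omega\le2$ and $\sum_j\omega_j\le1+3L$.

Replace the terms one at a time. At step $j$, averaging over the other terms turns $\varphi$ into a function $\psi$ with the same bounds on its derivatives and variation. For $z\in\{0,1\}^3$, set

$$g_z(k)=\psi(kz)-\psi(0)-[k]_\tau\,z\cdot\nabla\psi(0).$$

The ratio $g_z/\omega$ has supremum and total variation at most $A_\epsilon$. On $[-\tau,\tau]$ this follows from Taylor's formula with integral remainder. On each of the two remaining half-lines, $\omega$ is a constant at least 1, and $g_z(k)$ differs from $\psi(kz)$ by a bounded constant. Summation by parts therefore gives

$$|E\psi(X_j)-E\psi(X_j')-d_j\cdot\nabla\psi(0)|\le A_\epsilon\kappa_j,$$

where

$$\kappa_j=\sup_{u,z}\Big|E\Big[\omega(K_j)\,\mathbf 1[K_j>u]\,\big(\mathbf 1[\xi_j^T=z]-\Pr(z_j=z)\big)\Big]\Big|.$$

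Also $|E\nabla\psi(X_j')-\nabla\psi(0)|\le A_\epsilon E\min\{|K_j|,1\}\le A_\epsilon\sqrt{\omega_j}$. Hence

$$|E\psi(X_j)-E\psi(X_j'+d_j)|\le A_\epsilon\big(\kappa_j+|d_j|\sqrt{\omega_j}+|d_j|^2\big).$$

Summed over $j$ and averaged over $T$, the last two terms contribute at most $A_\epsilon(\eta+|I|^{-1/2})$, by Eq. 19 and the Cauchy–Schwarz inequality.

It remains to bound $\kappa_j$. Inputs with $\omega_j<C^{-2}$ contribute $O(1/C)$ in total. For any other input, order the histories by the value of $K_j$. Split the function $\omega(K_j)$ into $C$ consecutive nonnegative pieces of mean $\omega_j/C$, sharing histories fractionally where necessary. Each function $\omega(K_j)\mathbf 1[K_j>u]$ is a sum of whole pieces and a part of one more.

Apply Lemma 5 to each piece divided by 2, using $\lfloor|I|/3\rfloor$ disjoint random triples in $I$. Under the law tilted by that piece, the distribution of $\xi_j^T$ moves by at most $A\sqrt{\Lambda/|I|}$ in total variation, on average over $T$. Its untilted distribution is within $3\eta$ of that of $z_j$. Therefore

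$$E_T\kappa_j\le A\,\omega_j\big(C^{-1}+\sqrt{\Lambda/|I|}+\eta\big).$$

Summing over $j$ and using Eq. 8 proves the lemma. ∎

### 4.7 No threshold retrieves the patterns

With the normalization of Eq. 18, define for each cell

$$s_I=\sup_U\Big|\frac1{|I|}\sum_{\mu\in I}e_\mu\mathbf 1[h^\mu>U]\Big|,\qquad\theta_I=\frac1{|I|^2}\sum_{\mu,\nu\in I}\mathbf 1\big[|h^\mu-h^\nu|\le\epsilon\big],$$

$$S_\nu=\frac1{|I|}\sum_{\mu\in I}e_\mu\,\chi\Big(\frac{h^\mu-h^\nu}\epsilon\Big),\qquad Q_I=\frac1{|I|}\sum_{\nu\in I}S_\nu^2.$$

Rank the patterns of $I$ by decreasing field, and consider the partial sums of $e_\mu/|I|$ in this order. They start at zero, move by at most $1/|I|$ at each step, and reach modulus $s_I$. Their average modulus is therefore at least $s_I^2/2$. The partial sum ending at $\nu$ differs from $S_\nu$ by at most the fraction of fields within $\epsilon$ of $h^\nu$. Thus

$$s_I^2/2\le\sqrt{Q_I}+\theta_I. \tag{20}$$

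*The term $Q_I$.* We have $Q_I=E_T[e_{\mu_1}e_{\mu_2}\varphi_1(h^T)]+O(1/|I|)$. The $e_\mu$ are fixed by our conditioning, so Lemma 9 allows us to replace $h^T$ by $\tilde h$ in the conditional expectation.

Given $W$, $\mu_2$ and $\mu_3$, the factor $\chi((\tilde h_1-\tilde h_3)/\epsilon)$ is an average of indicators of half-spaces, evaluated at $r^{\mu_1}$. Apply Eq. 4 to the pairs $(e_\mu\mathbf 1[\mu\in I],r^\mu)$, noting that $E[e_\mu|r^\mu]=0$. It shows that the average over $\mu_1$ is $o_P(1)$, uniformly over half-spaces. Hence

$$E[Q_I\,|\,x,q]\le A_\epsilon\eta+o_P(1). \tag{21}$$

*The term $\theta_I$.* Lemma 9 for $\varphi_2$ gives

$$E[\theta_I\,|\,x,q]\le\Pr\big(|W_1-W_2+F\cdot(q^{\mu_1}-q^{\mu_2})|\le3\epsilon\big)+A_\epsilon\eta+o_P(1).$$

By Eq. 18 there are two cases.

If $\Sigma=1$, apply Eq. 5 to the terms $K_j(z_{j1}-z_{j2})$, with $\lambda=6\epsilon\ge\tau_b$. With probability bounded below, independently of $K_j$, a term equals $\pm K_j$ while its copy vanishes. The sum in Eq. 5 is thus at least a constant times $\Sigma^2$, and the probability above is at most $A\epsilon$.

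If $\eta\rho\Omega=1$, we use that the projection of $F$ on the plane of the hexagon has length at least $\Omega/\sqrt2$. Given $W$ and $\mu_2$, the event confines $r^{\mu_1}$ to a strip of width $A\epsilon\eta$. This strip meets the cell in a region of area at most $A\epsilon\eta^2$. By Eq. 4, the fraction of all $p$ patterns in any such region is at most $A\epsilon\eta^2+o_P(1)$, uniformly over strips.

In either case, summing over the $O(\eta^{-2})$ cells gives

$$\sum_I\frac{|I|}p\,E[\theta_I\,|\,x,q]\le A\epsilon+A_\epsilon\eta+o_P(1), \tag{22}$$

where $A$ does not depend on $\epsilon$ or $\eta$.

The left side of Eq. 3 is at most $E\sum_I(|I|/p)s_I$. The variables $s_I$, $Q_I$ and $\theta_I$ are bounded by 1. By Eqs. 20–22 and Jensen's inequality, its upper limit along our sequence is therefore at most

$$\big(A\epsilon+A_\epsilon\sqrt\eta\big)^{1/2}.$$

Letting first $\eta\to0$ and then $\epsilon\to0$ shows that the limit is zero. This is the required contradiction, and Theorem 3 is proved. ∎
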